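# Sharp error bounds for the stochastic mesh method with many exercise dates

Claude

*Autonomous unpublished manuscript*

The stochastic mesh method prices an option with exercise dates $0,\dots,T$ from $b$ simulated paths. We determine how the error of the average density mesh depends on $T$. If the payoffs lie in $[0,1]$ and the one-step likelihood ratios have $q$-norm at most $K$, the mean absolute error is at most a universal constant times $(qT^{1/q}K/b)^{1/2}$, provided this quantity is below a universal threshold. The factor $T$ in earlier bounds thus becomes $\sqrt T$ for integrable ratios and $\sqrt{\log T}$ for bounded ones. The bound is attained, up to a universal constant, for $T\ge2$, $1\le q\le\log(eT)$ and $K\ge7$. For fixed $T$, the estimator converges in $p$-norm exactly when the payoffs have finite $p$th moments. In the nondegenerate $d$-asset Black–Scholes model with fixed maturity and $b=\lceil T^\beta\rceil$, the error tends to zero for payoffs of polynomial growth if $\beta>(d+1)/2$. If $d/2\le\beta<(d+1)/2$, the expected estimate for standard puts and calls tends to infinity.

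## 1 Introduction

An American option on several assets is usually priced by restricting exercise to finitely many dates and approximating the resulting dynamic program by simulation. A good approximation may need many dates. It is therefore important to know how many paths are required as the number of dates grows.

Broadie and Glasserman (2004) introduced the stochastic mesh method for this problem. Their main convergence result, Theorem 2, shows that the estimator converges in $p$-norm when the mesh points are drawn independently from fixed densities. It requires payoff moments of order greater than $p$ and likelihood ratio moments of all orders, and it gives no rate. They also show that such a mesh can have variance exponential in $T$. For that reason their computations use the *average density mesh*, which is built from independent paths of the underlying process.

Avramidis and Matzinger (2004) give an asymptotic bound on the error probability under moment conditions. Del Moral, Hu, Oudjane, and Rémillard (2011) obtain nonasymptotic bounds by summing one-step errors. Agarwal and Juneja (2013) study convergence rates with the dates fixed, and Kusuoka and Morimoto (2014) treat Hörmander type diffusions along suitable partitions.

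The closest work, and the best dependence on $T$ that we know, is that of Belomestny, Kaledin, and Schoenmakers (2020). Their Proposition 3 concerns the average density mesh truncated to a ball. For bounded payoffs it gives a mean absolute error of order $T\sqrt{K/b}$, where $K$ is the mean one-step likelihood ratio on the ball. For a class of $d$-dimensional diffusions their bounds call for $b$ of order $T^{d/2+2}$, up to logarithms. Belomestny, Schoenmakers, and Zorina (2025) obtain bounds polynomial in the horizon for a normalized mesh in control problems.

In this paper we show that the one-step errors of the average density mesh do not add up, and we identify what happens instead.

- For bounded payoffs and $b$ above an explicit threshold, the error is of order at most $\sqrt{TK/b}$ if the likelihood ratios have mean at most $K$. It is of order at most $\sqrt{K\log(eT)/b}$ if they are bounded by $K$. Both rates, and a scale of rates between them, are sharp in the worst case (Theorems 1 and 2).
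- For fixed $T$, we replace the assumptions of Broadie and Glasserman by necessary and sufficient conditions, both for this mesh and for the independent mesh (Theorem 4).
- In the nondegenerate Black–Scholes model, the critical number of paths for standard puts and calls is $T^{(d+1)/2+o(1)}$, in the sense of Theorem 5.

The proofs compare the estimator with a *linear* mesh estimate of a slightly enlarged value function. This use of a supersolution is in the spirit of the duality of Rogers (2002) and Haugh and Kogan (2004). The comparison involves only the lower tail of the linear estimate, and we bound that tail with constants independent of $T$. We also use the fact that the weights entering a node sum to one, which underlies Proposition 2 of Broadie and Glasserman and the argument of Belomestny, Kaledin, and Schoenmakers. The weights themselves are those of the balance heuristic of Veach and Guibas (1995).

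Section 2 gives the error bound and its sharpness. Section 3 removes the moment conditions on the likelihood ratios, and Section 4 treats the Black–Scholes model. Proofs are in the Appendix.

## 2 The mesh estimator and its error

Let $S_0,\dots,S_T$ be a Markov process with $S_0$ fixed and $T\ge1$. Given $S_t=x$, the state $S_{t+1}$ has density $f_t(x,\cdot)$ with respect to a $\sigma$-finite measure $dy$. Its marginal density is $m_{t+1}(y)=E f_t(S_t,y)$. We write $E_{t,x}$ for expectation given $S_t=x$, and $P_tv(x)=E_{t,x}v(S_{t+1})$.

The discounted payoffs $h_t\ge0$ are measurable, with $Eh_t(S_t)<\infty$. The option values are
$$Q_T=h_T,\qquad Q_t=\max(h_t,P_tQ_{t+1}),$$
and the price is $Q=Q_0(S_0)$.

Simulate $b$ independent copies $X_0(i),\dots,X_T(i)$ of the process and set
$$W_t(i,j)=\frac{f_t(X_t(i),X_{t+1}(j))}{\sum_{k=1}^b f_t(X_t(k),X_{t+1}(j))}.$$
The mesh estimator is defined by $\hat Q_T(i)=h_T(X_T(i))$ and
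$$\hat Q_t(i)=\max\Big(h_t(X_t(i)),\ \sum_{j=1}^bW_t(i,j)\hat Q_{t+1}(j)\Big),\qquad \hat Q=\hat Q_0(1).\tag{1}$$
This is the construction in Section 3 of Broadie and Glasserman (2004), with no truncation or other modification. We measure its error at all dates through
$$e_b=\max_{t}E\big|\hat Q_t(1)-Q_t(X_t(1))\big|\ \ge\ E|\hat Q-Q|.$$

### 2.1 Upper bound

Define
$$\rho_t=\frac{f_t(S_t,S_{t+1})}{m_{t+1}(S_{t+1})},\qquad h_t^*=\max\big(1,h_t(S_t),\dots,h_T(S_T)\big).$$

**THEOREM 1 (Mesh estimator error)** *Let $1\le q<\infty$, and suppose that $\|\rho_t(h^*_{t+1})^2\|_q\le K$ for all $t<T$. If $b\ge900\,qT^{1/q}K$, then*
$$e_b\le200\sqrt{\frac{qT^{1/q}K}{b}}.$$

For payoffs in $[0,1]$ the hypothesis is just $\|\rho_t\|_q\le K$. Taking $q=1$ gives the rate $\sqrt{TK/b}$. If $\rho_t\le K$, we may take $q=\log(eT)$, for which $T^{1/q}\le e$. This gives
$$e_b\le330\sqrt{K\log(eT)/b}\qquad\text{whenever } b\ge900\,eK\log(eT).$$
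No smoothness, mixing or margin condition is needed. The constants have not been optimized.

### 2.2 Lower bound

**THEOREM 2 (Sharpness)** *There is a universal $c>0$ with the following property. Let $T\ge2$, $1\le q\le\log(eT)$ and $K\ge7$. There is a finite-state process with $\|\rho_t\|_q\le K$ for all $t<T$ such that, for the payoff $h\equiv1$ and every $b\ge2qT^{1/q}K$,*
$$E\hat Q-Q\ge c\sqrt{\frac{qT^{1/q}K}{b}}.$$
*When $q=\log(eT)$, the process satisfies $\rho_t\le K$.*

Replacing each state by a uniform point in its own unit interval gives an example with Lebesgue densities. On their common range, Theorems 1 and 2 determine the worst-case error jointly in $b$, $T$, $K$ and $q$.

## 3 Convergence without moment conditions on the weights

A moment of $\rho_t$ may be infinite, or dominated by states that are rarely visited. To obtain a local bound, define for $f_t(x,y)>0$
$$\kappa_t(x,y)=\Big(E\min\Big(1,\frac{f_t(S_t,y)}{f_t(x,y)}\Big)\Big)^{-1},\qquad \kappa_t=\kappa_t(S_t,S_{t+1}).$$
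Roughly $b/\kappa_t(x,y)$ nodes compete with $x$ as predecessors of $y$. Lemma 2 shows that $\kappa_t$ is always finite almost surely.

**THEOREM 3 (Local error bound)** *Let $H_t\ge h_t$ be measurable with $EH_t(S_t)^2<\infty$. Put $L=16\log(eT)$, $\zeta_T=0$, and*
$$\zeta_t(x)^2=E_{t,x}\Big[\min\Big(1,\frac{L\kappa_t}{b}\Big)\max_{u>t}H_u(S_u)^2\Big],\qquad t<T.$$
*Then, for all $b$ and $T$,*
$$e_b\le40\sup_\tau E\zeta_\tau(S_\tau)+2\sum_{t<T}E\big[h_t(S_t);\ 8\zeta_t(S_t)>H_t(S_t)\big],$$
*where the supremum is over stopping times.*

The first term is the price of an American option on the local noise level. Only states at which the mesh is sparse are charged once per date.

The next result also covers the *independent mesh* in Theorem 2 of Broadie and Glasserman. There all points are independent, and those at date $t$ have a fixed density $g_t$, with $g_{t+1}(y)>0$ whenever $f_t(x,y)>0$ for some $x$. The estimator $\tilde Q_t(x)$ is given by (1), with weight $w_t(x,y)/b$ from $x$ to $y$, where $w_t(x,y)=f_t(x,y)/g_{t+1}(y)$.

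**THEOREM 4 (Mesh estimator convergence)** *Fix $T$ and $1\le p<\infty$, and let $b\to\infty$.*

*(i) For the average density mesh, $\|\hat Q-Q\|_p\to0$ if and only if $Eh_t(S_t)^p<\infty$ for all $t$.*

*(ii) For the independent mesh, fix $t$ and $x$ with $Q_t(x)<\infty$. With $X_t(1)$ set equal to $x$, let*
$$R_u=h_u(X_u(1))\prod_{s=t}^{u-1}w_s(X_s(1),X_{s+1}(1)).$$
*Then $\|\tilde Q_t(x)-Q_t(x)\|_p\to0$ if and only if $ER_u^p<\infty$ for $u=t,\dots,T$.*

Part (ii) is elementary. Its condition follows from Assumptions 2 and 3 of Broadie and Glasserman by Hölder's inequality, so it contains their theorem.

## 4 The Black–Scholes model

Fix a maturity and divide it into $T$ equal steps. With logarithms taken componentwise, the $d$ asset prices satisfy
$$\log S_t=\log S_0+\mu t/T+\Sigma B_t/\sqrt T.$$
Here $B$ is a standard Gaussian random walk in $\mathbb R^d$, the matrix $\Sigma$ is invertible, and $S_0,\mu,\Sigma$ do not depend on $T$.

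**ASSUMPTION 1** *There is a constant $c$, independent of $t$ and $T$, such that $h_t(S)\le c(1+|S|)^c$.*

**ASSUMPTION 2** *There are a nonempty open cone $\mathcal C\subset\mathbb R^d$ and constants $c_0,r_0>0$, independent of $t$ and $T$, such that $h_t(S)\ge c_0$ whenever $\log S\in\mathcal C$ and $|\log S|\ge r_0$.*

Both hold for discounted puts and calls with positive strike on a single asset, a positively weighted basket, the maximum or the geometric average.

**THEOREM 5 (Critical number of paths)**

*(i) Under Assumption 1, for each $\eta>0$ there is a constant $C$, independent of $b$ and $T$, such that for $b\ge T^{(d+1)/2}$,*
$$E|\hat Q-Q|\le C\left\{\Big(\frac{T^{d/2}\log(eT)}{b}\Big)^{1/2}+\frac{T^{(d+1)/2}}{b^{1-\eta}}\right\}.$$

*(ii) Under Assumption 2, for all sufficiently large $T$ and $T^{d/2}\le b\le T^{(d+1)/2}$,*
$$E\hat Q\ge\frac{T^{(d+1)/2}}{b}\,e^{-7\sqrt{\log T}}.$$

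Under Assumption 1 the true price is bounded in $T$. Suppose both assumptions hold and $b=\lceil T^\beta\rceil$. Then the error tends to zero for $\beta>(d+1)/2$, and the bias tends to infinity for $d/2\le\beta<(d+1)/2$. For the ordinary American put, the critical number of paths is $T^{1+o(1)}$.

Once $b\gg T^{d/2}$, a typical node has many neighbors. The extra factor $\sqrt T$ comes from the edge of the mesh. There a path occasionally makes a long step and lands beside another path. The node it left then has very little outgoing weight, so the recursion can exercise at that node and give up almost no continuation value.

## 5 Conclusions

The error of the average density mesh can grow far more slowly with the number of exercise dates than a sum of one-step errors suggests. We have found its worst-case order under moment conditions on the likelihood ratios, and the critical exponent in the Black–Scholes model.

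The rates are for mean absolute error. The lower bounds concern the estimator (1), not the pricing problem itself. We have not treated the low-biased path estimator, nor the Black–Scholes cases $\beta<d/2$ and $\beta=(d+1)/2$.

## Appendix

Let $\mathcal F_t$ be generated by the mesh up to date $t$. When $t$ is fixed, write $f_i(y)=f_t(X_t(i),y)$ and $G=\sum_if_i$. Ratios with denominator $G$ are zero where $G=0$. A function of the state is identified with its vector of values on the mesh, and $\operatorname{av}z=b^{-1}\sum_iz(i)$. Inside an expectation, a mesh vector without an index is evaluated at node 1. Statements about states hold almost surely under the marginal laws.

The columns of $W_t$ sum to one, and the successors are conditionally independent with densities $f_j$. Hence, for $v\ge0$,
$$\operatorname{av}(W_tz)=\operatorname{av}z,\qquad E[(W_tv)(i)\mid\mathcal F_t]=\int\frac{f_i}{G}\,v\,G\,dy=P_tv(X_t(i)).\tag{2}$$
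By induction and Jensen's inequality, $E[\hat Q_t(i)\mid\mathcal F_t]\ge Q_t(X_t(i))$. Also
$$\operatorname{av}\hat Q_t=\operatorname{av}\hat Q_{t+1}+\operatorname{av}(h_t-W_t\hat Q_{t+1})^+,\qquad \max_t\operatorname{av}h_t\le\hat Q\le\sum_t\operatorname{av}h_t.\tag{3}$$
As functions of the payoff, $\hat Q[h]$ and $Q[h]$ are monotone, positively homogeneous and subadditive.

By *rewards* we mean finite functions $A_t\ge0$ with $EA_t(S_t)<\infty$. For given rewards, set
$$Y_t=\sum_{u\ge t}A_u(S_u),\qquad V_t(x)=E_{t,x}Y_t,\qquad \hat V_T=A_T,\qquad \hat V_t=A_t+W_t\hat V_{t+1}.$$
By (2), $E[\hat V_t(i)\mid\mathcal F_t]=V_t(X_t(i))$. Four lemmas precede the proofs of the theorems.

**LEMMA 1** *Let $a\in[0,\infty)^b$ be $\mathcal F_t$-measurable.*

*(i) With $\psi_t(x,\theta)=\frac16E_{t,x}(1-e^{-6\theta Y_t})$,*
$$E\big[e^{-\sum_ja_j\hat V_t(j)}\mid\mathcal F_t\big]\le\exp\Big(-\sum_j\psi_t(X_t(j),a_j)\Big).$$

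*(ii) If $U_t=W_t\cdots W_{u-1}\mathbf 1$ for some $u\ge t$, then*
$$E\big[e^{-\sum_ja_jU_t(j)}\mid\mathcal F_t\big]\le\prod_j(1+a_j)^{-1}.$$
*In particular, $E[(1-\sqrt T\,U_t(i))^+\mid\mathcal F_t]\le1/\sqrt T$.*

*Proof of Lemma 1:* Put $\phi=\sum_ia_if_i/G$, so that $\sum_ia_i(W_tz)(i)=\sum_j\phi(X_{t+1}(j))z(j)$.

(i) Let $v_t(x,\theta)=(E_{t,x}e^{-6\theta Y_t})^{1/2}\in(0,1]$. Since $v-1\le(v^2-1)/2$, it suffices to prove by backward induction that
$$E\big[e^{-\sum_ja_j\hat V_t(j)}\mid\mathcal F_t\big]\le\exp\Big(\tfrac13\sum_j\big(v_t(X_t(j),a_j)-1\big)\Big).\tag{4}$$
At $T$ this follows from $e^{-z}\ge1-z$. For $t<T$, set
$$\xi(y)=v_{t+1}(y,\phi(y)),\qquad\chi_j(y)=v_{t+1}(y,a_j),\qquad\omega_j^2=\int f_j\chi_j^2\,dy.$$
By the induction hypothesis, the left side of (4) is at most
$$e^{-\sum_ja_jA_t(X_t(j))}\prod_j\int f_je^{(\xi-1)/3}dy.$$
Moreover,
$$v_t(X_t(j),a_j)=e^{-3a_jA_t(X_t(j))}\omega_j\ge\omega_j-3a_jA_t(X_t(j)).$$
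It therefore remains to show that
$$\prod_j\int f_je^{(\xi-\omega_j)/3}dy\le1.\tag{5}$$

For $\xi,\chi,\omega\in(0,1]$ we have
$$3\big(e^{(\xi-\omega)/3}-1\big)\le\xi-\omega+\frac{(\xi-\omega)^2}{4}\le\xi\log\frac\xi\chi+\frac{\chi^2-\omega^2}{2\omega}.\tag{6}$$
The first inequality is $e^z\le1+z+\frac34z^2$ for $|z|\le1$. For the second, add
$$\xi\log\frac{\xi}{\chi}\ge\xi-\chi+\frac{(\xi-\chi)^2}{2}\qquad\text{and}\qquad\frac{\chi^2-\omega^2}{2\omega}\ge\chi-\omega+\frac{(\chi-\omega)^2}{2}.$$

The function $\theta\mapsto\log v_{t+1}(y,\theta)$ is convex by Hölder's inequality. Since $\phi(y)$ is the average of the $a_j$ with weights $f_j(y)/G(y)$, it follows that $\sum_jf_j\,\xi\log(\xi/\chi_j)\le0$ at every $y$. Apply (6) to $(\xi,\chi_j,\omega_j)$, multiply by $f_j$, sum over $j$ and integrate. By the definition of $\omega_j$,
$$\sum_j\Big(\int f_je^{(\xi-\omega_j)/3}dy-1\Big)\le0.$$
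Now (5) follows from $z\le e^{z-1}$.

(ii) At $t=u$, use $e^{-z}\le(1+z)^{-1}$. For the induction step, the $b$ numbers $(1+a_j)\int f_j(1+\phi)^{-1}dy$ have sum $\int G\,dy=b$, so their product is at most one. The last assertion follows from $(1-z)^+\le e^{-z}$. □

**LEMMA 2** *Almost surely, $1\le\kappa_t<\infty$ and $\kappa_t\le\rho_t+E[\rho_t\mid S_{t+1}]$. Also $\kappa_t(x,y)\le\sup_{x'}f_t(x',y)/m_{t+1}(y)$.*

*Proof of Lemma 2:* Clearly $\kappa_t\ge1$. Fix $y$ with $0<m_{t+1}(y)<\infty$, and put $\rho(x)=f_t(x,y)/m_{t+1}(y)$. Let $S'$ have the law of $S_t$ given $S_{t+1}=y$. This law has density $\rho$ relative to the law of $S_t$, so
$$\frac1{\kappa_t(x,y)}=E\frac{\min(\rho(x),\rho(S'))}{\rho(x)\rho(S')}=E\frac1{\max(\rho(x),\rho(S'))}>0.$$
Jensen's inequality gives $\kappa_t(x,y)\le E\max(\rho(x),\rho(S'))$, which implies both upper bounds. □

**LEMMA 3** *Fix rewards, $t<T$ and $\lambda\in(0,\infty]$. Define*
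$$\sigma_t(x)^2=\frac{14}bE_{t,x}[\kappa_tY_{t+1}^2;\ \kappa_t\le\lambda],\qquad\beta_t(x)=E_{t,x}[Y_{t+1};\ \kappa_t>\lambda].$$
*With $x=X_t(1)$, we have $V_t(x)-\hat V_t(1)\le Z_t+\Delta_t+\beta_t(x)$, where $\Delta_t\ge0$ and, for $z>0$,*
$$P(Z_t>z\mid\mathcal F_t)\le e^{-z^2/(2\sigma_t(x)^2)},\qquad E\Delta_t\le E\big[Y_{t+1}e^{-b/(8\kappa_t)};\ \kappa_t\le\lambda\big].$$

*Proof of Lemma 3:* Write $w=f_1/G$ and $\kappa=\kappa_t(x,\cdot)$. Let
$$D=\{f_1>0,\ \kappa\le\lambda,\ w\le2\kappa/b\},\qquad\tilde w=w1_D,$$
and define
$$Z_t=\int_Df_1V_{t+1}\,dy-\sum_j\tilde w(X_{t+1}(j))\hat V_{t+1}(j),\qquad\Delta_t=\int_{\{\kappa\le\lambda,\ w>2\kappa/b\}}f_1V_{t+1}\,dy.$$
The stated inequality holds because $\tilde w\le w$ and $\hat V_{t+1}\ge0$.

Given $x$, and for $y$ with $f_1(y)>0$,
$$1/w(y)\ge\sum_k\min(1,f_k(y)/f_1(y)).$$
The right side is a sum of independent $[0,1]$-valued variables with mean $1+(b-1)/\kappa(y)\ge b/\kappa(y)$. By Chernoff's bound, such a sum with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$. This gives the bound on $E\Delta_t$.

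Let $N(y)=E_{t+1,y}Y_{t+1}^2\ge V_{t+1}(y)^2$. For $a\ge0$, the number $\psi=\psi_{t+1}(y,a)$ lies between $aV_{t+1}-3a^2N$ and $aV_{t+1}$. Hence
$$1-e^{-\psi}\ge\psi-\psi^2/2\ge aV_{t+1}-\tfrac72a^2N.$$
For $\theta\ge0$, apply Lemma 1(i) at date $t+1$ with $a_j=\theta\tilde w(X_{t+1}(j))$. Conditional independence and $z\le e^{z-1}$ give
$$\begin{aligned}\log E[e^{\theta Z_t}\mid\mathcal F_t]&\le\theta\int_Df_1V_{t+1}\,dy-\int G\big(1-e^{-\psi_{t+1}(y,\theta\tilde w(y))}\big)dy\\&\le\tfrac72\theta^2\int G\tilde w^2N\,dy\le\tfrac12\theta^2\sigma_t(x)^2.\end{aligned}$$
Here we used $G\tilde w=f_11_D$ and $\tilde w\le2\kappa/b$. The tail bound follows from Markov's inequality. □

**LEMMA 4** *(i) For any rewards, $\mathcal R_t=(\hat Q_t-\hat V_t)^+$ satisfies*
$$\mathcal R_t\le(h_t-\hat V_t)^++W_t\mathcal R_{t+1},\qquad E\mathcal R_t\le\sum_{u=t}^TE(h_u-\hat V_u)^+,$$
*with the term $W_t\mathcal R_{t+1}$ absent at $t=T$.*

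*(ii) Let $s_t\ge0$ be integrable functions with $s_T=0$, and let $V$ be the value function for the payoff $h+s$. Take the rewards $A_t=V_t-P_tV_{t+1}$ and $A_T=h_T$, so that $V_t(x)=E_{t,x}Y_t$. With $\Gamma_t=\max_{u\ge t}(h_u+s_u)(S_u)$, we have*
$$E_{t,x}Y_t\le E_{t,x}\Gamma_t,\qquad E_{t,x}Y_t^2\le4E_{t,x}\Gamma_t^2,\tag{7}$$
$$\tfrac12e_b\le\sup_\tau Es_\tau(S_\tau)+\max_{t<T}E(V_t-\hat V_t)^++\sum_{t<T}E(h_t-\hat V_t)^+.\tag{8}$$

*Proof of Lemma 4:* (i) Since $A_t\ge0$,
$$\hat Q_t-\hat V_t\le\max\big(h_t-\hat V_t,\ W_t(\hat Q_{t+1}-\hat V_{t+1})\big).$$
This gives the recursion. Average over nodes using (2), iterate, and use exchangeability of the paths.

(ii) The first bound in (7) is immediate. The second is the classical inequality for potentials (Garsia, 1973), whose proof we recall. Assume $E_{t,x}\Gamma_t^2<\infty$. We have $A_u\le V_u\le E[\Gamma_t\mid S_t,\dots,S_u]$, so $Y_t$ is square integrable. Since $Y_t^2\le2\sum_{u\ge t}A_uY_u$,
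$$E_{t,x}Y_t^2\le2\sum_{u\ge t}E_{t,x}[A_uV_u]\le2E_{t,x}[Y_t\Gamma_t].$$
The Cauchy–Schwarz inequality finishes (7).

For (8), the error $\hat Q_t-Q_t$ has nonnegative mean, so $E|\hat Q_t-Q_t|\le2E(\hat Q_t-Q_t)^+$. Next,
$$(\hat Q_t-Q_t)^+\le\mathcal R_t+(\hat V_t-V_t)^++(V_t-Q_t).$$
Bound the first term by (i), noting that $\hat V_T=h_T$. The second has the same mean as $(V_t-\hat V_t)^+$, because $\hat V_t-V_t$ is centered. The third has mean at most $Es_\tau(S_\tau)$, where $\tau$ is optimal for $h+s$ from date $t$. □

**Proof of Theorem 1:** Put $\varepsilon^2=qT^{1/q}K/b$ and $\delta=30\varepsilon\le1$. Use Lemma 4(ii) with $s_t=\delta$ for $t<T$, and Lemma 3 with $\lambda=\infty$, so that $\beta_t=0$.

Let $J=E[(h^*_{t+1})^2\mid S_{t+1}]\ge1$. By (7), $V_{t+1}\le2\sqrt J$ and $E[Y_{t+1}^2\mid S_{t+1}]\le16J$. Lemma 2, the Markov property and conditional Jensen give
$$\|\kappa_tJ\|_q\le2\|\rho_tJ\|_q\le2K,\qquad\|\sigma_t(S_t)^2\|_q\le448K/b.$$
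Integrating the tail bound in Lemma 3, and using the bound $q^q$ for the $q$th moment of a unit exponential variable, we obtain
$$E(Z_t^+)^{2q}\le(2q)^q(448K/b)^q\le\delta^{2q}/T.$$
Thus $EZ_t^+\le\delta$ and $E(Z_t-\delta)^+\le\delta/T$. Since $e^{-z}\le(q/(ez))^q$ and $\sqrt J\le J^q$,
$$E\Delta_t\le2E\Big(\frac{3q\kappa_tJ}b\Big)^q\le\frac{2(6\varepsilon^2)^q}T\le\frac{12\varepsilon^2}T.$$
Finally, $V_t\ge h_t+\delta$ gives $(h_t-\hat V_t)^+\le(Z_t-\delta)^++\Delta_t$. By (8),
$$e_b\le2(3\delta+24\varepsilon^2)\le200\varepsilon.\qquad□$$

**Proof of Theorem 2:** Set
$$\alpha=\frac{e^q}{2eT}\le\frac12,\qquad M=\Big\lfloor\frac{(K-1)T^{1/q}}e\Big\rfloor,\qquad k=\lceil q/5\rceil.$$
Then $M\ge\max(2,KT^{1/q}/7)$ and $b-1\ge4Mk$.

The states are $0,1,\dots,M$. At each odd date the state is drawn afresh. It equals $0$ with probability $1-\alpha$, and otherwise it is uniform on $\{1,\dots,M\}$. On the following step a nonzero state stays put, while $0$ jumps to a uniform nonzero state.

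We have $\rho_t=M$ if $t$ is odd and $S_t\ne0$, and $\rho_t=1$ otherwise. Thus $\|\rho_t\|_q\le1+\alpha^{1/q}M\le K$. If $q=\log(eT)$, then $M\le K$.

*Reduction to one step.* At even dates $t<T$ all weights equal $1/b$, so $\hat Q_t(i)$ has a common value $c_t\ge1$. At the last even date this value is $1$. Let $r_i$ be the row sums of $W_{t+1}$. By (3), for even $t\le T-2$,
$$c_t=c_{t+2}+b^{-1}\sum_i(1-r_ic_{t+2})^+.$$
The row sums are independent of $c_{t+2}$, and their law does not depend on $t$. By Jensen's inequality,
$$Ec_t\ge Ec_{t+2}+E(1-r_1Ec_{t+2})^+.$$
Let $\delta>0$. If $Ec_0\le1+\delta$, then all $Ec_t\le1+\delta$, and each increment is at least $\delta P(r_1\le1-2\delta)$. Since $Q=1$, in every case
$$E\hat Q-Q\ge\delta\min\big(1,\lfloor T/2\rfloor P(r_1\le1-2\delta)\big).\tag{9}$$

*Lower tail of a row sum.* Condition on path 1 being in a state $y\ne0$ at an odd date. For $i\ne1$, let $p_i$ be the transition probability from the state of path $i$ to $y$, and let $I_i$ indicate that path $i$ moves to $y$. Then
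$$1-r_1=\frac{\sum_{i\ne1}(p_i-I_i)}{1+\sum_{i\ne1}p_i}.$$
The pairs $(p_i,I_i)$ are independent and identically distributed, with $Ep_i=1/M$. The differences $p_i-I_i$ are centered and bounded by one in absolute value. Their variance is $(1-\alpha)(M-1)/M^2\ge1/(4M)$.

We use a familiar blocking argument, as in Montgomery-Smith (1990). Divide the $b-1$ paths into $k$ groups, each of size at least $\max(4M,(b-1)/(2k))$. For a group of size $n$, let $F$ be the sum of the differences, and let $s^2=EF^2\ge n/(4M)\ge1$.

Then $EF^4\le4s^4$, so Hölder's inequality gives $EF^+=E|F|/2\ge s/4$. Also $EF^+\le s/8+sP(F>s/8)^{1/2}$, so $P(F>s/8)\ge1/64$. By Markov's inequality, the group's sum of the $p_i$ exceeds $128n/M$ with probability at most $1/128$.

Hence, with probability at least $128^{-k}$, every group has $F>s/8$ and $\sum p_i\le128n/M$. On this event,
$$1-r_1\ge\frac{\frac18\sqrt{k(b-1)/(8M)}}{129(b-1)/M}\ge\frac1{3000}\sqrt{\frac{kM}b}=:2\delta.$$
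Since $128^k\le128e^q$ and $\lfloor T/2\rfloor\ge T/3$,
$$\lfloor T/2\rfloor P(r_1\le1-2\delta)\ge\tfrac13T\alpha\,128^{-k}\ge1/(768e).$$
The result follows from (9) and $kM\ge qT^{1/q}K/35$. □

**Proof of Theorem 3:** Put $\ell=\log(eT)$ and $\Theta=\sup_\tau E\zeta_\tau(S_\tau)$. Use $s_t=\min(H_t,8\zeta_t)$ and $\lambda=b/L$.

Let $J=E[\max_{u>t}H_u(S_u)^2\mid S_{t+1}]$. Again (7) gives $V_{t+1}\le2\sqrt J$ and $E[Y_{t+1}^2\mid S_{t+1}]\le16J$. Therefore $\beta_t\le2\zeta_t$ and $\sigma_t^2\le14\zeta_t^2/\ell$. Where $\zeta_t>0$, the tail bound gives
$$E[(Z_t-6\zeta_t)^+\mid\mathcal F_t]\le\frac{\sigma_t^2}{6\zeta_t}e^{-18\zeta_t^2/\sigma_t^2}\le\frac{\zeta_t}T.$$
Where $\zeta_t=0$, we have $Z_t\le0$. In particular, $EZ_t^+\le7\Theta$.

On $\{\kappa_t\le\lambda\}$, put $z=b/(L\kappa_t)\ge1$. Then $e^{-b/(8\kappa_t)}=e^{-2\ell z}\le e^{-\ell}z^{-1/2}$. Conditional Jensen now gives $E\Delta_t\le E\zeta_t/T\le\Theta/T$.

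Where $8\zeta_t\le H_t$, we have $(h_t-\hat V_t)^+\le(Z_t-6\zeta_t)^++\Delta_t$. Elsewhere, $(h_t-\hat V_t)^+\le h_t$. The three terms in (8) are thus at most $8\Theta$, $10\Theta$, and $2\Theta+\sum_{t<T}E[h_t;\,8\zeta_t>H_t]$. □

**Proof of Theorem 4:** (i) Suppose first that $h\le M$, and take $H\equiv M>0$ in Theorem 3. Since $\kappa_t<\infty$, dominated convergence gives $E\zeta_t(S_t)\to0$, and hence $e_b\to0$.

For general $h$, replacing $h$ by $\min(h,M)$ changes both $\hat Q$ and $Q$ by at most $\sum_tE(h_t-M)^+$ in $1$-norm, uniformly in $b$. So $\hat Q\to Q$ in $1$-norm.

Averages of identically distributed variables in $L^p$ have uniformly integrable $p$th powers. The upper bound in (3) therefore gives sufficiency. The lower bound in (3) gives $\hat Q\ge h_t(X_t(1))/b$, and hence necessity.

(ii) Let $\bar R_u$ be the average of the $b^{u-t}$ copies of $R_u$ obtained by varying the mesh indices. Then
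$$\max_u\bar R_u\le\tilde Q_t(x)\le\sum_u\bar R_u.$$
As in (i), this gives necessity and reduces sufficiency to convergence in $1$-norm.

Put $d_t(x)=E|\tilde Q_t(x)-Q_t(x)|$ and $D_t(x)=\sum_{u\ge t}E_{t,x}h_u(S_u)=\sum_uER_u$. Then $d_t\le2D_t$, and independence across dates gives
$$d_t(x)\le P_td_{t+1}(x)+E\Big|\frac1b\sum_jw_t(x,X_{t+1}(j))Q_{t+1}(X_{t+1}(j))-P_tQ_{t+1}(x)\Big|.$$
Backward induction, dominated convergence and the $L^1$ law of large numbers show that $d_t(x)\to0$ wherever $D_t(x)<\infty$. □

**Proof of Theorem 5:** The weights are unchanged by the change of variables from $S_t$ to $B_t$, so we take $B_t$ as the state. Let $Z$ denote a standard normal vector. Constants $c,C$ do not depend on $b$ or $T$.

*(i)* Since $T\le b$, bounded values of $b$ are covered by (3) on enlarging $C$. We assume $b$ is large.

Fix $\delta\in(0,1/10]$ and put $\nu=(1+\delta)/(1-\delta)\le11/9$. By Assumption 1, $h_t(x)\le H(x)=c_1e^{c_2|x|/\sqrt T}$ for some $c_1\ge1$. Doob's inequality and Lemma 2 give
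$$E_{t+1,y}\max_{u>t}H(B_u)^2\le CH(y)^2\le Ce^{\delta|y|^2/(2(t+1))},\qquad\kappa_t(x,y)\le(t+1)^{d/2}e^{|y|^2/(2(t+1))}.$$
For $z<1$ we have $Ee^{z|x+Z|^2/2}=(1-z)^{-d/2}e^{z|x|^2/(2(1-z))}$. Taking $z=(1+\delta)/(t+1)$ yields, for some $C_0\ge1$,
$$\zeta_t(x)^2\le C_0\frac Lb\,t^{d/2}e^{\nu|x|^2/(2t)}\quad(1\le t<T).\tag{10}$$
Also $\zeta_0^2\le CL/b$, because $\kappa_0=1$.

Split the dates into blocks $(3/2)^j\le t<(3/2)^{j+1}$. In a block with last date $t'$, the variable $e^{\nu|B_t|^2/(4t)}$ is at most the submartingale $e^{3\nu|B_t|^2/(8t')}$. The maximum of the latter has bounded expectation, by Doob's inequality with exponent $21/20$, since $\frac{21}{20}\cdot\frac{3\nu}8<\frac12$. Summing (10) over the blocks gives
$$\sup_\tau E\zeta_\tau(B_\tau)\le C(LT^{d/2}/b)^{1/2}.\tag{11}$$

Define
$$a=\nu^{-1}\log\frac b{64C_0LT^{d/2}},\qquad D_t=\{|x|^2>2at\}\quad(1\le t<T),\qquad D_0=D_T=\emptyset.$$
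For large $b$ we have $a\ge(\log b)/(2d+2)$. Outside $D_t$ we have $8\zeta_t\le1\le H$. Theorem 3 therefore applies to the payoff $h1_{D^c}$ with no second term. By subadditivity and $Q[h1_D]\le E\hat Q[h1_D]$,
$$E|\hat Q-Q|\le C(LT^{d/2}/b)^{1/2}+2E\hat Q[h1_D].\tag{12}$$

To bound the last term, divide $\{1,\dots,T-1\}$ into at most $C\log(eT)$ windows $I$, such that the last date $t'$ of each window satisfies $t'\le(1+\theta)t$ for all $t\in I$. Here $\theta\le\delta$ is a small constant. Fix a window and let
$$D'=\{|y|^2\ge2(1-\delta)^3at'\}.$$
To move from $x\in D_t$ to the complement of $D'$, the walk needs an increment of length at least $\delta\sqrt{2at}$. Hence
$$P(B_{t'}\notin D'\mid B_t=x)\le P(|Z|^2\ge2\delta^2a/\theta)\le1/b\le1/T,$$
once $\theta$ is small and $b$ is large.

Use the single reward $A_{t'}=\sqrt T\,1_{D'}$. For $t\in I$,
$$\hat V_t=\sqrt T(U_t-U_t'),\qquad U_t=W_t\cdots W_{t'-1}\mathbf 1,\qquad U_t'=W_t\cdots W_{t'-1}(1-1_{D'}).$$
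On $\{X_t(1)\in D_t\}$, Lemma 1(ii) and (2) give
$$E[(1-\hat V_t)^+\mid\mathcal F_t]\le E[(1-\sqrt T\,U_t)^++\sqrt T\,U'_t\mid\mathcal F_t]\le2/\sqrt T.$$
Apply Lemma 4(i) to the payoff $1_{D_t}1_{\{t\in I\}}$. Its expected mesh value is at most
$$\sqrt T\,P(B_{t'}\in D')+\frac2{\sqrt T}\sum_{t\in I}P(B_t\in D_t)\le3\sqrt T\,P\big(|Z|^2\ge2(1-\delta)^3a\big)\le C\sqrt T\,e^{-(1-\delta)^4a}.$$

Finally, $h1_D\le b^\delta1_D+(H-b^\delta)^+$. Every moment of $H(B_t)$ is bounded uniformly in $t\le T$, so (3) gives $E\hat Q[(H-b^\delta)^+]\le C/b$. Put $\gamma=(1-\delta)^4/\nu$ and sum over the windows:
$$E\hat Q[h1_D]\le Cb^\delta L\sqrt T\,(LT^{d/2}/b)^\gamma+C/b\le CL^2T^{(d+1)/2}b^{\delta-\gamma}.$$
Choose $\delta$ so that $\delta+1-\gamma<\eta$. Since $L\le16\log(eb)$, (12) proves (i).

*(ii)* In the coordinates $B_t$, Assumption 2 gives $h_t(x)\ge c_0$ on a set $\{x\in\mathcal C':|x|\ge r_1\sqrt T\}$, for a fixed nonempty open cone $\mathcal C'$ and a fixed $r_1$. By monotonicity and homogeneity we may take $h_t$ to be the indicator of this set, at the cost of a constant factor.

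Apply Lemma 4(i) with the single reward $A_T=\sqrt T$. By Lemma 1(ii), (2) and backward induction, $E[\mathcal R_t(i)\mid\mathcal F_t]\le(T-t)/\sqrt T$. Hence
$$E[\hat Q_t(i)\mid\mathcal F_t]\le2\sqrt T.$$
Let $r_t=\sum_jW_t(1,j)$. By (3) and Jensen's inequality conditional on $\mathcal F_{t+1}$,
$$E\hat Q\ge\sum_{t<T}E\big(h_t-2\sqrt T\,r_t\big)^+\ge\frac12\sum_{T/2\le t<T}P\Big(h_t(X_t(1))=1,\ r_t\le\frac1{4\sqrt T}\Big).\tag{13}$$

Put $\ell=\log T$, take $T$ large, and fix $T/2\le t<T$. We construct an event contained in the one in (13), in four steps.

*Position of node 1.* Require $x=X_t(1)$ to lie in
$$\Omega_t=\{x\in\mathcal C':\ \ell^{-d}\le b\,m_t(x)\le2\ell^{-d}\}.$$
This is the part of the cone on which $u-\log2\le|x|^2/(2t)\le u$, where $u=\log(b\ell^d(2\pi t)^{-d/2})$. Our range of $b$ gives $d\log\ell-C\le u\le\ell$. Thus $h_t=1$ on $\Omega_t$, and $\Omega_t$ has volume at least $cT^{d/2}\ell^{-1/2}$. Its probability is at least $c\,\ell^{-d-1/2}T^{d/2}/b$.

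Let $\mathcal B$ be the ball about $x$ of radius $\sqrt{8(d+2)\ell}$. Since $|x|\le\sqrt{2\ell T}$, the density $m_t$ is within a factor two of $m_t(x)$ on $\mathcal B$.

*A long step.* Require $y=X_{t+1}(1)$ to satisfy $\sqrt\ell+5\le|y-x|\le\sqrt\ell+6$. This has conditional probability at least $cT^{-1/2}e^{-6\sqrt\ell}$.

*One neighbor.* Require that exactly one other node $X_t(k)$ lie in $\mathcal B$, that $|X_t(k)-y|\le1$, and that $|X_{t+1}(k)-X_t(k)|\le1$. The unit ball about $y$ lies in $\mathcal B$, so the conditional probability is at least
$$(b-1)\,\frac{c\,\ell^{-d}}b\Big(1-\frac{C\ell^{-d/2}}b\Big)^{b-2}\ge c'\ell^{-d}.$$
Both $X_{t+1}(1)$ and $X_{t+1}(k)$ are now within distance one of $X_t(k)$, and at distance at least $\sqrt\ell+3$ from $x$. Bounding $f_1/G$ by $f_1/f_k$ gives
$$W_t(1,1)+W_t(1,k)\le2e^{1/2-(\sqrt\ell+3)^2/2}\le\frac1{8\sqrt T}.$$

*The other nodes.* Condition on $\mathcal F_t$ and on the successors of nodes $1$ and $k$. For $j\ne1,k$, the conditional mean of $W_t(1,j)$ is at most
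$$\int\min(f_1,f_j)\,dy\le\int\sqrt{f_1f_j}\,dy=e^{-|x-X_t(j)|^2/8}\le T^{-d-2}.$$
Since $b\le T^{(d+1)/2}$, Markov's inequality shows that these weights sum to at most $1/(8\sqrt T)$ with conditional probability at least $1/2$.

Multiplying the four probabilities, each term in the last sum of (13) is at least
$$c\,\ell^{-2d-1/2}e^{-6\sqrt\ell}\,T^{(d-1)/2}/b.$$
There are at least $T/2-1$ terms. For large $T$, the constants and the power of $\ell$ are absorbed by a further factor $e^{-\sqrt\ell}$. □
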